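# Noisy Low-Dimensional Representations Correct Covariate Shift without Ambient Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient projection of the features can have a small density ratio even when the features themselves have none. The projection has to be learned, however, and an arbitrarily small error in it can destroy its density ratio. We show that adding Gaussian noise of a learned shape repairs this.

Let the regression function be an arbitrary bounded function of $d$ unknown linear features whose density ratio is at most $B$. Suppose we hold any predictor with source $L^2$ error $\epsilon$. For every log-concave source we construct, without target data, a noisy linear representation of dimension at most $d$. It is nearly sufficient, and its density ratio is at most $4B$ apart from a small mass. This holds simultaneously for all targets with subexponential tails of scale $\sigma$, including targets singular to the source.

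For sources with condition number $\kappa$, the construction takes polynomial time and has squared target error $\tilde O(B\kappa\sigma^2d\,\epsilon^2)$. For general log-concave sources the error is $\tilde O_d(B\sigma\epsilon)$. Neither bound involves the ambient dimension. Both are optimal up to logarithms, even among procedures that know the target.

## 1 Introduction

Consider predicting $Y\in[0,1]$ from $X\in\mathbb R^D$, where $X$ has law $P$ in the source domain and law $Q$ in the target domain. Under covariate shift the law of $Y$ given $X$ is shared, and the classical correction weights source points by $dQ/dP$ [2, 3]. In high dimension this ratio is often exponentially large, or does not exist.

Stojanov, Gong, Carbonell and Zhang [1] observed that the ratio of a sufficient representation is enough. They proposed to estimate a linear one from source data by kernel dimension reduction [4] and to reweight in it. Following them, we assume that in both domains

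$$m(x):=\mathbb E[Y\mid X=x]=g(W^Tx).$$

Here $W\in\mathbb R^{D\times d}$ has orthonormal columns, $g:\mathbb R^d\to[0,1]$ is measurable, and both are unknown. The promise of this approach is that only the shift of $W^TX$ should have to be paid for. The bound in [1] does not establish this for a learned projection. It assumes that the projection in use has a bounded ratio, and it leaves the resulting bias as a separate term.

We prove that the promise can be kept for log-concave sources, and we determine the cost of not knowing $W$. We assume no ambient overlap, no overlap along an estimated subspace, and no eigengap or other condition that would make $W$ estimable.

**Related Work** Two recent papers are closest. Jiao et al. [5] extend the analysis of [1] to learned nonlinear maps. They assume that the ambient ratio is bounded above and below, and their main rates assume that the fitted map is exactly sufficient. Aaronson, Lee and Li [6] prove transfer for functions of a subspace under any source, but need overlap on the joint span of the true and learned subspaces. For log-concave sources we remove both kinds of overlap assumption.

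Kalavasis et al. [7] go beyond bounded ratios for low-degree polynomials, and Oh [8] treats smooth index models when both domains are Gaussian. Representations that improve overlap are studied in [9]. Ahuja et al. [10] use an information bottleneck for linear classification across environments.

Several of our tools have precedents. Adapting an anisotropic kernel through gradient outer products is the idea behind structure adaptation [11] and recursive feature machines [12]. Gradients of a smoothed black box are used to find relevant directions in [13, 14]. Repairing a predictor by querying it is local correction [15, 16]. Hiding small displacements with noise is the Gaussian mechanism [17], and predicting after noising and resampling resembles diffusion purification [18]. Lemma 2 is an anisotropic relative of heat-flow estimates such as those in [19]. Theorem 3 uses a barycentric spanner [20].

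## 2 Motivation

Let $P=\mathcal N(0,I_2)$ and $W=e_1$. Suppose that dimension reduction returns $\hat w=(\cos\theta,\sin\theta)$, with $\theta>0$ as small as we like. Define a target by drawing $X_1\sim\mathcal N(0,1)$ and letting $X_2$ be the unique number in $[0,1)$ for which $\hat w^TX\in(\sin\theta)\mathbb Z$.

The relevant feature has not shifted, and the irrelevant one is bounded. Yet $\hat w^TX$ is discrete under $Q$, so it has no density ratio. A predictor based on $\hat w^Tx$ can be changed arbitrarily on this lattice without changing its source risk. More accurate estimation does not help while $\theta\neq0$.

Noise of size somewhat larger than $\theta$ would erase the lattice. But $\theta$ is unknown, and in $d$ dimensions there are $d$ such angles. They may have very different sizes, and some are large if $g$ depends weakly on a direction. Can source information alone determine noise that hides every irrelevant direction and still preserves the information about $Y$?

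## 3 A Noisy Reweighting Approach

Write $U=W^TX$ and $\Pi=I-WW^T$. For $B\ge1$ and $\sigma\ge2$, let $\mathcal Q(W,B,\sigma)$ be the set of targets satisfying

$$Q(U\in\cdot)\le B\,P(U\in\cdot),\qquad \|v^TX\|_{L^k(Q)}\le\sigma k\quad\text{for all unit }v\text{ and }k\ge2. \tag{1}$$

The irrelevant features may otherwise depend on $U$ in any way. A centered log-concave $P$ with covariance $\preceq I$ satisfies the same moment bound.

We use representations

$$Z=MX+\xi,\qquad \xi\sim\mathcal N(0,I)\text{ independent of }(X,Y),$$

together with a decoder $G$ taking values in $[0,1]$. Fix $\epsilon\in(0,1/2]$ and put $L=\log(6/\epsilon^2)$. For $\Delta\ge\epsilon^2$, call $(M,G)$ **$\Delta$-good** if

$$\|M\Pi\|_F^2\le\frac1{60\sigma^2L^3}\qquad\text{and}\qquad \mathbb E_P\big(G(Z)-m(X)\big)^2\le\Delta. \tag{2}$$

The first condition limits the *leakage* of irrelevant directions into $Z$. The second is approximate sufficiency in the source. Neither involves $Q$.

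**Theorem 1:** *Let $P$ satisfy the moment bound in (1), and let $(M,G)$ be $\Delta$-good. For every $B\ge1$ and every $Q\in\mathcal Q(W,B,\sigma)$:*

*i) The laws of $Z$ satisfy $Q_Z(A)\le4BP_Z(A)+B\epsilon^2$ for all measurable $A$.*

*ii) The predictor $\tilde f(x)=\mathbb E_\xi G(Mx+\xi)$ satisfies $\mathbb E_Q(\tilde f-m)^2\le5B\Delta$.*

*iii) Let $\beta=\min\{dQ_Z/dP_Z,\,4B\}$. For every loss $l(z,y)\in[0,1]$ that is affine in $y\in[0,1]$,*

$$\big|\mathbb E_Q\,l(Z,Y)-\mathbb E_P[\beta(Z)\,l(Z,Y)]\big|\le4\sqrt{B\Delta}.$$

Part iii) covers every bounded loss on binary labels. It is a version of the reweighting identity of [1] that survives estimation of the representation. The difficulty is to achieve (2) without knowing $\Pi$.

### 3.1 Learning the Noisy Representation

Let $f$ be a source-trained predictor. Suppose that $P$ has density $e^{-\Phi}$ with $I\preceq\nabla^2\Phi\preceq\kappa I$. For a precision matrix $S\succ0$, put $X_S=X+S^{-1/2}\xi$. Given $X_S=z$, the point $X$ has density proportional to $e^{-\Psi_z}$, where

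$$\Psi_z(x)=\Phi(x)+\tfrac12(x-z)^TS(x-z).$$

For a bounded function $\phi$ define

$$H_\phi(z)=\mathbb E[\phi(X)\nabla\Psi_z(X)\mid X_S=z],\qquad \Gamma(S)=\mathbb E\big[H_f(X_S)H_f(X_S)^T\big].$$

For smooth $\phi$, integration by parts shows that $H_\phi$ is the posterior mean of $\nabla\phi$. The definition itself uses only values of $\phi$.

Given a number of rounds $T$, set $\lambda=3(T+1)\epsilon^2$, $t=60\kappa\sigma^2L^3$ and $s_k=\kappa2^{T-k}$. The procedure has two steps.

**(1)** Start from $R_0=0$. For $k=0,\dots,T$, put $S_k=s_kI+R_k$ and

$$R_{k+1}=\tfrac12\big(R_k+\hat\Gamma_k/\lambda\big),$$

where $\hat\Gamma_k$ is any symmetric estimate satisfying

$$\Gamma(S_k)\preceq\hat\Gamma_k\preceq\Gamma(S_k)+(\epsilon^2/D)S_k. \tag{3}$$

**(2)** Diagonalize $R_{T+1}$. For each eigenvalue $r>t$, with unit eigenvector $v$, give $M$ the row $\sqrt{r/t}\,v^T$.

Each round halves the precision and restores it only where $f$ varies by more than its error could explain. The procedure does not use $d$, $B$ or $Q$.

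### 3.2 Prediction and Importance Weights

The decoder is $G(z)=\mathbb E_P[f(X)\mid Z=z]$. To evaluate $\tilde f(x)$, add noise to $Mx$, draw a source point conditionally on the result, apply $f$, and average. If a simpler model is to be fitted for a particular target, Theorem 1 iii) justifies fitting it on $Z$ with the clipped ratio of $Z$ as weights.

## 4 Theoretical Analysis

We use the following assumptions. A2 and A3 are alternatives. Throughout, $C$ and $c$ are positive absolute constants, and a subscript indicates dependence on a parameter.

**A1** The predictor $f:\mathbb R^D\to[0,1]$ is measurable and $\mathbb E_P(f-m)^2\le\epsilon^2$. It need not have any low-dimensional structure.

**A2** The source is centered, with density $e^{-\Phi}$, where $\Phi\in C^2$ and $I\preceq\nabla^2\Phi\preceq\kappa I$.

**A3** The source is centered and log-concave, with identity covariance.

Every log-concave density satisfies A3 after an affine change of coordinates. This includes the uniform law on any convex body.

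For $S\succeq0$, let $\mathcal E_\phi(S)=\mathbb E_P\operatorname{Var}(\phi(X)\mid MX+\xi)$, where $M^TM=S$. The choice of $M$ does not matter, and for $S\succ0$ one may equivalently condition on $X_S$.

**Theorem 2:** *Assume A1 and A2. Let $T\ge L$ be an integer with $\mathcal E_f(2^TI)\le4\epsilon^2$. The matrix $M$ of Section 3.1 has at most $d$ rows, and $(M,G)$ is $\Delta$-good with $\Delta=C\kappa\sigma^2d\,T^4\epsilon^2$. In particular, for all $B$,*

$$\sup_{Q\in\mathcal Q(W,B,\sigma)}\mathbb E_Q(\tilde f-m)^2\le C\,B\kappa\sigma^2d\,T^4\epsilon^2 .$$

*Given evaluations of $f$, $\Phi$ and $\nabla\Phi$, the procedure can be run with success probability $1-\delta$ in $\mathrm{poly}(D,\kappa,T,1/\epsilon,1/\delta)$ arithmetic operations.*

Regularity enters only through $T$. If $f$ is within $\epsilon$ in $L^2(P)$ of a $\Lambda$-Lipschitz function, as it is when $g$ is $\Lambda$-Lipschitz, the Brascamp–Lieb inequality gives $\mathcal E_f(sI)^{1/2}\le\epsilon+\Lambda/\sqrt s$. So $T=O(\log((1+\Lambda)/\epsilon))$ suffices. A finite $T$ always exists, because Lipschitz functions are dense in $L^2(P)$.

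Theorem 2 is thus a reduction. Any class of Lipschitz multi-index models that is efficiently learnable under $P$ is efficiently learnable for all these targets at once, from source labels alone.

The next result drops all smoothness of the source and of the link.

**Theorem 3:** *Assume A1 and A3. There is a matrix $M\in\mathbb R^{d\times D}$, determined by $(f,P,d,\epsilon,\sigma)$, such that $(M,G)$ is $\Delta$-good with $\Delta=C_d\,\sigma L^{3/2}\epsilon$. In particular, for all $B$,*

$$\sup_{Q\in\mathcal Q(W,B,\sigma)}\mathbb E_Q(\tilde f-m)^2\le C_d\,B\sigma L^{3/2}\epsilon .$$

Both constructions use the source law. Under A2 this knowledge is statistically unnecessary, because a crude estimate of one $d$-dimensional marginal is enough.

**Corollary 1:** *Fix $d$, $\kappa$, and a Hölder ball of smoothness $\alpha\ge1$ that contains $g$. Let $P$ be an unknown law satisfying A2. Given $\sigma$ and $n$ labeled source points, one can form $\tilde f$ such that, with probability at least $1-2/n$, for all $B$,*

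$$\sup_{Q\in\mathcal Q(W,B,\sigma)}\mathbb E_Q(\tilde f-m)^2\le C'B\sigma^2(\log n)^{C'}\Big(n^{-\frac{2\alpha}{2\alpha+d}}+\frac Dn\Big).$$

*Here $C'$ depends only on the fixed quantities.*

The first term is the classical rate for a known projection and no shift. All proofs are in the Appendix.

## 5 Worst-Case Evaluation

We compare these guarantees with the best possible procedure, which is allowed to know $Q$.

**Theorem 4:** *Let $B,\sigma\ge C$ and $\epsilon\le1/2$. In each case below there are a source $P$, a target $Q$, and models $m_j(x)=g_j(W_j^Tx)$ for $j=0,1$, with $\|m_0-m_1\|_{L^2(P)}\le\epsilon$ and $Q\in\mathcal Q(W_j,B,\sigma)$ for both $j$.*

*a) For any $\kappa\ge1$ and $D\ge2d$, the source is a Gaussian satisfying A2, the links are $B$-Lipschitz, and*
$$\mathbb E_Q(m_0-m_1)^2\ge c\min\{1,\;B\kappa\sigma^2d\,\epsilon^2\}.$$

*b) For $d=1$ and $D=2$, the source is uniform on a triangle and satisfies A3, and*
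$$\mathbb E_Q(m_0-m_1)^2\ge c\min\{1,\;B\sigma\epsilon\}.$$

The input $f=m_0$ satisfies A1 for both models. Any output has squared target error at least $\frac14\mathbb E_Q(m_0-m_1)^2$ for one of them. Hence every polynomial factor in Theorem 2 is necessary, and so is the passage from $\epsilon^2$ to $\epsilon$ in Theorem 3. In the worst case, target data improve neither bound by more than logarithmic factors, with $d$ fixed in Theorem 3.

Some assumption like log-concavity is also needed. Let $P$ be the equal mixture of $\mathcal N(\pm(a,a),I_2)$, and let $Q$ be its reflection in the first axis. Both coordinate marginals are unchanged, and $\sigma=O(1+a)$. The models $1\{x_1>0\}$ and $1\{x_2>0\}$ disagree with probability at most $e^{-a^2/2}$ under $P$, and at least $1-e^{-a^2/2}$ under $Q$. So no bound of the form $\mathrm{poly}(B,\sigma)\,\epsilon^c$ holds for all sources.

## 6 Conclusion and Discussions

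For log-concave sources, overlap of the true sufficient features is enough for covariate shift correction, even when those features cannot be identified. The object to learn is a projection together with noise that covers its uncertainty.

Several questions remain. Our upper and lower bounds differ by logarithms. The construction in Theorem 3 is not efficient, and its dependence on $d$ is not optimized. We do not claim that the dependence on $B$ in Corollary 1 is optimal for a fixed Hölder class. Nonlinear representations, also raised in [1], are not covered.

## Appendix

We use three standard tools.

- **Brascamp–Lieb (BL)** [21]. If $e^{-\Psi}$ is a probability density and $\Psi(x)-\frac12x^TKx$ is convex for some $K\succ0$, then $\operatorname{Var}u\le\mathbb E[\nabla u^TK^{-1}\nabla u]$ for locally Lipschitz $u\in L^2$. If $\Psi\in C^2$, one may replace $K$ by $\nabla^2\Psi(x)$. Marginalization preserves log-concavity and the bound $\nabla^2\Psi\succeq I$.
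- **Log-concave estimates** [22, Section 5]. A log-concave real variable satisfies $\|\cdot\|_{L^k}\le2k\|\cdot\|_{L^1}$. An isotropic log-concave density $p$ on $\mathbb R^N$ is at least $c_N\sup p$ on the centered ball of radius $1/9$.
- **Ky Fan's inequality.** If $N\succeq0$ and $\Pi'$ is an orthogonal projector of corank $d$, the eigenvalues of $N$ beyond the $d$ largest sum to at most $\operatorname{tr}(\Pi'N)$.

### A. Proof of Theorem 1

Write $|M\Pi X|^2=\sum_ia_i(v_i^TX)^2$ with unit vectors $v_i$, weights $a_i\ge0$ and $\sum a_i=\|M\Pi\|_F^2$. By Minkowski's inequality, the $L$-th moment norm of $|M\Pi X|$ is at most $\|M\Pi\|_F\,\sigma L$ under both $P$ and $Q$. By Markov's inequality and (2), $|M\Pi X|^2\le1/(8L)$ except with probability $e^{-L}$.

Suppose $|b|^2\le1/(8L)$. Under $\mathcal N(b,I)$, the likelihood ratio against $\mathcal N(0,I)$ is distributed as $\exp(b^T\xi+|b|^2/2)$. It exceeds 2 with probability at most $\Pr(b^T\xi>1/2)\le e^{-L}$. The same holds with the two Gaussians exchanged.

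Let $Z^\circ=MWU+\xi=Z-M\Pi X$. For measurable $\psi$ with values in $[0,1]$, it follows that in either domain each of $\mathbb E\psi(U,Z)$ and $\mathbb E\psi(U,Z^\circ)$ is at most twice the other plus $2e^{-L}=\epsilon^2/3$. The pair $(U,Z^\circ)$ depends only on $(U,\xi)$, so $\mathbb E_Q\psi(U,Z^\circ)\le B\,\mathbb E_P\psi(U,Z^\circ)$. Chaining these three comparisons gives

$$\mathbb E_Q\psi(U,Z)\le4B\,\mathbb E_P\psi(U,Z)+B\epsilon^2. \tag{4}$$

Taking $\psi=1_A(z)$ proves i). Taking $\psi=(G(z)-g(u))^2$ and applying Jensen's inequality proves ii).

For iii), let $G_0(Z)=\mathbb E_P[m\mid Z]$. Its source error is at most $\Delta$, so (4) gives $\mathbb E_Q(G_0-m)^2\le5B\Delta$. The loss has slope at most 1 in absolute value. Hence $\mathbb E_Ql(Z,Y)=\mathbb E_Ql(Z,m)$ is within $\sqrt{5B\Delta}$ of $\mathbb E_Ql(Z,G_0)$. By i), the latter is within $\min\{1,B\epsilon^2\}\le\sqrt{B\Delta}$ of $\mathbb E_P[\beta\, l(Z,G_0)]=\mathbb E_P[\beta\, l(Z,Y)]$. ∎

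### B. Proof of Theorem 2

A subscript $z$ denotes conditioning on $X_S=z$. Put $\bar\phi(z)=\mathbb E_z\phi$.

**Lemma 1:** *Under A2, for bounded measurable $\phi$ and every vector $v$:*

*a) $(v^TH_\phi(z))^2\le v^T(\kappa I+S)v\cdot\operatorname{Var}_z\phi$;*

*b) $\Pi H_m(z)=0$;*

*c) $|\nabla\bar\phi(z)-H_\phi(z)|^2\le\kappa\operatorname{Var}_z\phi$.*

*Proof.* Integration by parts gives $\mathbb E_z\partial_v\Psi_z=0$ and $\mathbb E_z(\partial_v\Psi_z)^2=\mathbb E_z\partial_v^2\Psi_z\le v^T(\kappa I+S)v$. Thus $H_\phi=\operatorname{Cov}_z(\phi,\nabla\Psi_z)$, and a) follows from Cauchy–Schwarz.

Let $\pi_z$ be the posterior density, so that $v^TH_m=-\int m\,\partial_v\pi_z$. If $W^Tv=0$, then $m$ is constant on lines parallel to $v$. The integral vanishes on each such line, which proves b).

Differentiation gives $\nabla\bar\phi=\operatorname{Cov}_z(\phi,SX)$, so $H_\phi-\nabla\bar\phi=\operatorname{Cov}_z(\phi,\nabla\Phi)$. By BL,
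$$\operatorname{Var}_z(v^T\nabla\Phi)\le\mathbb E_z\big[v^T\nabla^2\Phi\,(\nabla^2\Phi+S)^{-1}\nabla^2\Phi\,v\big]\le\kappa|v|^2.$$
Cauchy–Schwarz now gives c). ∎

**Lemma 2:** *Under A2, let $S\succeq I$, $S'\succeq0$ and $K=(S'+I/2)^{-1}$. Then*

$$\mathcal E_f(S')\le(1+2\kappa\|K\|)\,\mathcal E_f(S)+2\operatorname{tr}(K\Gamma(S)).$$

*Proof.* The negative log-density of $X_S$ has Hessian $S-S\operatorname{Cov}_z(X)S$. BL gives $\operatorname{Cov}_z(X)\preceq(I+S)^{-1}$, so this Hessian is at least $S(I+S)^{-1}\succeq I/2$.

Let $Z'=S'^{1/2}X_S+\xi'$ with fresh standard Gaussian noise. This is $S'^{1/2}X+\xi'$ plus independent noise, and $X\to X_S\to Z'$ is a Markov chain. Therefore
$$\mathcal E_f(S')\le\mathbb E\operatorname{Var}(f\mid Z')=\mathcal E_f(S)+\mathbb E\operatorname{Var}(\bar f(X_S)\mid Z').$$
Given $Z'$, the negative log-density of $X_S$ has Hessian at least $K^{-1}$. By BL the last term is at most $\mathbb E[\nabla\bar f^TK\nabla\bar f]$. Write $\nabla\bar f=H_f+(\nabla\bar f-H_f)$ and apply Lemma 1c. ∎

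**Step 1: leakage.** Let $\ell_k=\operatorname{tr}(\Pi R_k)$. By Lemma 1b, $\Pi H_f=\Pi H_{f-m}$. For each $z$, apply Lemma 1a with the maximizing unit vector in the range of $\Pi$. Since $\mathcal E_{f-m}\le\epsilon^2$, this gives

$$\operatorname{tr}(\Pi\Gamma(S_k))\le\epsilon^2(\kappa+s_k+\ell_k). \tag{5}$$

For $k\le T$ we have $s_k\ge\kappa$, so (3) yields $\operatorname{tr}(\Pi\hat\Gamma_k)\le3\epsilon^2(s_k+\ell_k)$. Hence
$$s_{k+1}+\ell_{k+1}\le\tfrac12\Big(1+\frac1{T+1}\Big)(s_k+\ell_k).$$
Iterating gives $s_{T+1}+\ell_{T+1}\le e\kappa/2$. As $s_{T+1}=\kappa/2$, we obtain $\ell_{T+1}\le\kappa$.

Put $R=R_{T+1}$. By Ky Fan's inequality, its eigenvalues beyond the $d$ largest sum to at most $\kappa<t$. So $M$ has at most $d$ rows. Also $M^TM\preceq R/t$, so $\|M\Pi\|_F^2\le\kappa/t$. This is the first condition in (2).

**Step 2: information lost in each round.** Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $N=S_k^{-1/2}\hat\Gamma_kS_k^{-1/2}$. Let $\Pi'$ project onto the orthogonal complement of the column space of $S_k^{-1/2}W$. By Lemma 1b, $\Pi'$ annihilates $S_k^{-1/2}H_m$. Ky Fan's inequality, (3), Lemma 1a and $S_k\succeq\kappa I$ give
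$$\sum_{i>d}\nu_i\le\mathbb E|S_k^{-1/2}H_{f-m}|^2+\epsilon^2\le3\epsilon^2\le\lambda .$$
Since $S_{k+1}=\frac12S_k^{1/2}(I+N/\lambda)S_k^{1/2}$,
$$\operatorname{tr}(S_{k+1}^{-1}\hat\Gamma_k)=2\sum_i\frac{\nu_i}{1+\nu_i/\lambda}\le2(d+1)\lambda\le4d\lambda.$$
Lemma 2 now gives
$$\mathcal E_f(S_{k+1})\le(1+2\kappa/s_{k+1})\,\mathcal E_f(S_k)+8d\lambda.$$
We have $\sum_{k=1}^T2\kappa/s_k\le4$ and $\mathcal E_f(S_0)\le\mathcal E_f(2^TI)\le4\epsilon^2$. Therefore
$$\mathcal E_f(S_T)\le e^4(4\epsilon^2+8dT\lambda)\le CdT^2\epsilon^2.$$

**Step 3: passing to $M$.** Apply Lemma 2 with $S=S_T$ and $S'=M^TM$. Here $\|K\|\le2$ and $\Gamma(S_T)\preceq2\lambda R$.

An eigenvalue $r$ of $R$ contributes at most $t$ to $\operatorname{tr}(KR)$ if $r>t$, and contributes $2r$ otherwise. By Step 1, $\operatorname{tr}(KR)\le2td+2\kappa\le4td$. Thus
$$\mathcal E_f(M^TM)\le5\kappa\,\mathcal E_f(S_T)+16\lambda td\le C\kappa\sigma^2d\,T^4\epsilon^2.$$
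Finally, $\mathbb E_P(G(Z)-m)^2\le2\mathcal E_f(M^TM)+2\epsilon^2$, which is the second condition in (2).

**Step 4: computation.** Fix $S=S_k$. Draw $z$ from the law of $X_S$, and then two independent posterior points $X',X''$. Put $\zeta'=S^{-1/2}\nabla\Psi_z(X')$, and define $\zeta''$ likewise.

The matrix $f(X')f(X'')\zeta'\zeta''^T$ has mean $S^{-1/2}\Gamma(S)S^{-1/2}$. Its expected squared Frobenius norm is at most $4D^2$, because $\mathbb E_z\zeta'\zeta'^T\preceq2I$. By Chebyshev's inequality, the symmetrized average of $O(D^4T/(\delta\epsilon^4))$ copies has error at most $\epsilon^2/(2D)$, except with probability $\delta/(2T+2)$. Adding $\epsilon^2I/(2D)$ and multiplying on both sides by $S^{1/2}$ gives (3).

The source, and each posterior after rescaling by $(I+S)^{1/2}$, has condition number at most $\kappa$. Once its mode is located, such a law can be sampled within total variation $\eta$ in $\mathrm{poly}(D,\kappa,\log(1/\eta))$ steps [23]. Gradient descent locates the mode with only logarithmic dependence on $|z|$ and $\|S\|$. The bound $\hat\Gamma_k\preceq3S_k$ keeps $\log\|S_k\|$ polynomial. Take $\eta$ to be $\delta/2$ divided by the total number of draws. The same sampler evaluates $\tilde f$ by Monte Carlo. ∎

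### C. Proof of Theorem 3

**Step 1: the matrix.** Call a $d$-dimensional subspace $E$ *plausible* if some $[0,1]$-valued function $f_E$ of the projection onto $E$ satisfies $\|f-f_E\|_{L^2(P)}\le\epsilon$. The span of $W$ is plausible. Fix any plausible $F$, with orthonormal basis $V\in\mathbb R^{D\times d}$. By continuity of translation, choose $r_0\in(0,1]$ such that $\|f_F(\cdot+a)-f_F\|_{L^2(P)}\le4\epsilon$ whenever $|a|\le r_0$.

Let $\mathcal A$ be the union of the ball of radius $r_0$ in $F$ and the unit balls of $E^\perp\cap(E+F)$ over all plausible $E$. Choose $A=[a_1,\dots,a_d]$ with columns in $\mathcal A$ so that $|\det V^TA|$ is at least half its supremum, which is positive and finite. Put
$$J=(V^TA)^{-1}V^T,\qquad t=240d\sigma^2L^3,\qquad M=J/\sqrt t .$$

Then $JA=I$, and Cramer's rule gives $\|Ja\|_\infty\le2$ for all $a\in\mathcal A$. A unit vector $a$ with $W^Ta=0$ has the same image under $J$ as its projection onto $\operatorname{span}(W)+F$, and that projection lies in $\mathcal A$. So each row of $J\Pi$ has norm at most 2. Hence $\|M\Pi\|_F^2\le4d/t$, the first condition in (2).

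Since $f$, $f_F$ and $m$ are within $2\epsilon$ of each other, it remains to prove

$$\mathcal E_{f_F}(M^TM)\le C_d\sqrt t\,\epsilon. \tag{6}$$

Set $h^2=\sqrt t\,\epsilon$. We may assume $h\le c_d\le1/2$, since otherwise (6) is trivial.

Let $\mathcal H$ be the sum of $F$ and the plausible subspaces that supplied $a_1,\dots,a_d$. Its dimension is $N\le d^2+d$. We work in $\mathcal H$, where the marginal of $P$ has an isotropic log-concave density $p$, taken upper semicontinuous. For $|r|\le1$,

$$\int\big(f_F(x+ra_i)-f_F(x)\big)^2\min\{p(x),p(x+ra_i)\}\,dx\le16\epsilon^2. \tag{7}$$

If $a_i$ came from the small ball, this is the choice of $r_0$. If it came from $E$, then $f_E$ is invariant along $a_i$ and $\|f_F-f_E\|_{L^2(P)}\le2\epsilon$, so (7) follows from the triangle inequality.

**Step 2: a decoder for an eroded density.** Define
$$q(x)=\min_{y\in[-h,h]^d}p(x+Ay).$$
This function is log-concave, and Step 3 shows that it has positive integral. Changing one coordinate of $y$ at a time and using (7), we get

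$$\|f_F(\cdot+Ay)-f_F\|_{L^2(q)}\le4d\epsilon\qquad\text{for }y\in[-h,h]^d. \tag{8}$$

Write $f_F=\varphi\circ J$. Let $\varphi_h$ be the convolution of $\varphi$ with a fixed smooth probability density on $[-1,1]^d$, rescaled by $h$. The gradient of this kernel integrates to zero, so (8) and Minkowski's inequality give
$$\|\varphi_h\circ J-f_F\|_{L^2(q)}\le4d\epsilon,\qquad\|(\nabla\varphi_h)\circ J\|_{L^2(q)}\le C_d\,\epsilon/h .$$

If $X$ has density proportional to $q$, then $JX$ is log-concave. Given $Z=JX/\sqrt t+\xi$, it is $(1/t)$-strongly log-concave. Let $G_1(Z)$ be the conditional mean of $\varphi_h(JX)$ under this law. By BL,

$$\int\mathbb E_\xi\big(G_1(Mx+\xi)-f_F(x)\big)^2q(x)\,dx\le C_d\,t\epsilon^2/h^2=C_dh^2. \tag{9}$$

**Step 3: all but $O(h^2)$ of the mass is covered by translates of $q$.** Put $w=2dh$. Call $x$ *bad for $i$* if both $p(x+wa_i)$ and $p(x-wa_i)$ are less than $p(x)/4$.

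We need a fact about a convex body $K\subset\mathbb R^N$ whose longest chord in a given direction has length $\ell$. The chords in that direction of length at most $2w$ fill at most a fraction $(2Nw/\ell)^2$ of $K$. To see this, assume $2w<\ell$ and let $K'$ be the projection of $K$ along that direction. Chord length is concave on $K'$, so it exceeds $2w$ inside a copy of $K'$ scaled by $1-2w/\ell$. The short chords therefore have volume at most $2w\cdot N(2w/\ell)|K'|$. Concavity also gives $|K|\ge\ell|K'|/N$, which proves the fact.

For $\tau\le\frac12\max p$, the level set $K_\tau=\{p\ge\tau\}$ contains a ball of radius $c_d$. This follows from log-concavity by shrinking the ball of radius $1/9$ toward the mode. If $x$ is bad for $i$ and $p(x)/4\le\tau\le p(x)/2$, then $x$ lies on a chord of $K_\tau$ parallel to $a_i$ of length at most $2w$. By Fubini's theorem,
$$P(\text{bad for }i)\le4\int_0^\infty C_dh^2|K_\tau|\,d\tau\le C_dh^2.$$

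If $x$ is bad for no $i$, there is $s\in\{\pm1\}^d$ with $p(x+ws_ia_i)\ge p(x)/4$ for all $i$. Put $x'=x+hAs$. The box $x'+A[-h,h]^d$ lies in the convex hull of $x$ and these $d$ points. Hence $p(x)\le4q(x')$.

**Step 4: conclusion.** For such $x$ we have $|M(x'-x)|^2=dh^2/t\le1/(8L)$. The Gaussian comparison of Appendix A gives
$$\mathbb E_\xi\big(G_1(Mx+\xi)-f_F(x)\big)^2\le2\big(f_F(x)-f_F(x')\big)^2+4\,\mathbb E_\xi\big(G_1(Mx'+\xi)-f_F(x')\big)^2+\epsilon^2.$$
Integrate against $p$, treating each of the $2^d$ sign patterns separately and using $p(x)\le4q(x')$ in the first two terms. By (8) and (9) the total is at most $C_dh^2$. The bad points contribute at most $C_dh^2$ more. The conditional mean is at least as good a decoder as $G_1$, so (6) follows. ∎

### D. Proof of Corollary 1

Constants here may depend on the fixed quantities. Let $\epsilon_0^2=C(\log n)^{d+1}(n^{-2\alpha/(2\alpha+d)}+D/n)$, which we may assume is small. A law on $\mathbb R^d$ satisfying A2 is 1-subgaussian. It therefore gives mass at least $1-1/n$ to the cube $[-r,r]^d$, where $r=\sqrt{2\log(2dn)}$. Split the sample in half.

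**Step 1: a source predictor.** On the first half, run least squares over the functions $\phi(\operatorname{clip}(V^Tx))$, where clipping is to the cube. Let $V$ range over a $1/n$-net of orthonormal $d$-frames. Let $\phi$ range over an $\eta$-net, in the uniform norm on the cube, of the $[0,1]$-valued members of the Hölder ball, with $\eta=n^{-\alpha/(2\alpha+d)}$.

By the standard Hölder entropy bound, this class has log-cardinality at most $C(r^d\eta^{-d/\alpha}+D\log n)$. It contains a function within $C(\eta+n^{-1/2})$ of $m$ in $L^2(P)$. Bernstein's inequality and a union bound show that the minimizer has error at most $\epsilon_0$ with probability $1-1/n$. Absorbing the clipping, write it as $f(x)=\phi(V^Tx)$ with $\phi$ a $C$-Lipschitz function.

**Step 2: a crude marginal.** The law $\mu$ of $V^TX$ satisfies A2. The upper Hessian bound follows from
$$\nabla^2\Phi_\mu=\mathbb E[V^T\nabla^2\Phi V\mid V^TX]-\operatorname{Cov}(V^T\nabla\Phi\mid V^TX).$$
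For any A2 law on $\mathbb R^d$, the gradient of the potential has mean zero and is $\kappa$-Lipschitz. Its norm at $u$ is therefore at most $\kappa(|u|+\sqrt d)$. So the cube splits into $O((\log n)^d)$ cells on each of which every such density varies by a factor of at most $e$.

Let $\mu_n$ be the empirical law from the second half, and let $b=C\log n/n$. By Chernoff's bound, with probability $1-1/n$, every cell satisfies $\mu\le2\mu_n+b$ and $\mu_n\le2\mu+b$. Choose any A2 law $\hat\mu$ that satisfies these inequalities. Summing over cells gives, for all $0\le\psi\le1$,

$$\mathbb E_{\hat\mu}\psi\le4e^2\,\mathbb E_\mu\psi+\epsilon_0^2,\qquad \mathbb E_{\mu}\psi\le4e^2\,\mathbb E_{\hat\mu}\psi+\epsilon_0^2. \tag{10}$$

**Step 3: running the procedure in $\mathbb R^d$.** Apply Section 3.1 to $(\phi,\hat\mu)$, with exact $\Gamma$, with $\epsilon=6\epsilon_0$, with $T=O(\log n)$, and with $2\kappa$ in place of $\kappa$. Call the output $(M',G)$ and set $M=M'V^T$.

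Steps 2 and 3 of Appendix B need no model $m$ here to bound $\mathcal E_\phi$, because there are only $d$ eigenvalues. They give $\mathbb E_{\hat\mu}(G-\phi)^2\le C\sigma^2T^4\epsilon^2$. By (10) and Step 1, $\mathbb E_P(G(Z)-m)^2\le C\sigma^2T^4\epsilon^2$.

For leakage, let $\hat P$ have marginal $\hat\mu$ along $V$ and the same conditional laws given $V^TX$ as $P$. By (10), $\mathbb E_{\hat P}(f-m)^2\le\epsilon^2$. Its potential is $\Phi+(\Phi_{\hat\mu}-\Phi_\mu)\circ V^T$, whose Hessian has norm at most $2\kappa$.

Let $\pi_z$ be the density of $X\sim\hat P$ given $V^TX+S^{-1/2}\xi=z$. Fubini's theorem gives $-\int f\,\nabla\pi_z=VH_\phi(z)$. The proofs of Lemma 1a and 1b use only integration by parts and an upper Hessian bound, which is now $2\kappa I+VSV^T$. Hence
$$\operatorname{tr}(\Pi V\Gamma(S_k)V^T)\le\epsilon^2(2\kappa+s_k+\ell_k),\qquad\text{where }\ell_k=\operatorname{tr}(\Pi VR_kV^T).$$
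This replaces (5), and the same recursion gives the first condition in (2). Theorem 1 completes the proof. ∎

### E. Proof of Theorem 4

**a)** Write $x=(u,v,x')$ with $u,v\in\mathbb R^d$. Under $P$ the blocks are independent, $v\sim\mathcal N(0,I/\kappa)$, and the other two are standard Gaussian. Set
$$a=\sqrt d,\qquad w=C_0/B\le1,\qquad\rho=\sigma/4\ge1,\qquad\theta=\min\Big\{\epsilon\sqrt{\kappa w},\ \frac{w}{2\rho a}\Big\},$$
where $C_0\ge1$ is an absolute constant fixed below. Let $\psi$ rise linearly from $1/4$ to $3/4$ on $[a,a+2w]$ and be constant on either side. Put $U_s=u+s\theta v$ and $m_j=\psi(|U_j|)$. These are $d$-index models with $B$-Lipschitz links.

*Source distance.* Chi densities are at most 1, so $|U_s|\in[a,a+2w]$ with probability at most $2w$. Given such a $U_s$, the vector $v$ is Gaussian with covariance $\preceq I/\kappa$ and mean of norm at most $\theta|U_s|/\kappa\le3/(2\kappa)$. Its component along $U_s$ thus has second moment at most $4/\kappa$. Differentiating in $s\in[0,1]$ and using Jensen's inequality,
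$$\mathbb E_P(m_1-m_0)^2\le\frac{\theta^2}{16w^2}\cdot\frac4\kappa\cdot2w\le\epsilon^2.$$

*The target.* Under $Q$, let $u$ be spherically symmetric with $|u|$ uniform on $[a,a+w]$, and put $v=\rho u$ and $x'=0$. For $k\ge2$, a coordinate of the uniform law on the sphere of radius $a$ has $L^k$ norm at most $\sqrt k$. So unit projections of $X$ have $L^k$ norm at most $2(1+\rho)\sqrt k\le\sigma k$.

Both $U_0$ and $U_1$ are spherically symmetric in both domains. Under $Q$ their radii lie in $[a,a+2w]$ and have density at most $1/w$. Under $P$ their radial densities there are at least an absolute constant $1/C_0$. This holds because $\theta a\le1/2$ and chi densities are uniformly bounded below on $[\sqrt d-1/2,\sqrt d+2]$. So both ratios are at most $C_0/w=B$.

Finally, $Q$-almost surely $m_1-m_0=\theta\rho|u|/(4w)$. Its square is at least $\min\{\kappa\rho^2d\epsilon^2/(16w),\,1/64\}$, which proves a).

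**b)** Let $P$ be uniform on $\{(u,v):|v|\le u\le1\}$. Set
$$\rho=c\sigma\ge1,\qquad w^2=\min\{\rho\epsilon/4,\ 1/36\},\qquad\theta=w/\rho.$$
Let $\psi$ rise linearly from $1/4$ to $3/4$ on $[w,3w]$ and be constant on either side. Put $m_j=\psi(u+j\theta v)$.

On the triangle the models differ only where $u\le4w$. This set has mass $16w^2$, and there they differ by at most $\theta$. Hence $\|m_1-m_0\|_{L^2(P)}\le4w^2/\rho\le\epsilon$.

Under $Q_0$, let $u$ be uniform on $[w,2w]$ and $v=\rho$, so that $m_1-m_0=1/4$. Put $Q=(1-\gamma)P+\gamma Q_0$ with $\gamma=\min\{1,Bw^2\}$. Under $P$, the density of $u+j\theta v$ at $y\in[w,3w]$ is $2y/(1-j\theta^2)\ge2w$. Both ratios are therefore at most $1+\gamma/(2w^2)\le B$. Moreover,
$$\mathbb E_Q(m_1-m_0)^2\ge\gamma/16\ge c\min\{1,B\sigma\epsilon\}.$$

A fixed affine map puts $P$ in isotropic position and preserves all these properties. After this map, $Q$ is supported in a ball of radius $C\rho$. This radius is at most $\sigma$ when the constant in $\rho=c\sigma$ is small enough, so the moment bound in (1) holds. ∎
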